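# The largest expansions of partial least squares regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Partial least squares regression expands some of the canonical coefficients of ordinary least squares, and which ones it expands changes with the number of factors. We determine how much expansion is possible over the whole sequence of fits, for data with $m$ distinct non-zero eigenvalues and non-zero canonical covariances. For each coefficient take the largest amount by which its shrinkage factor ever exceeds 1. The mean square of these amounts, weighted by contributions to the regression sum of squares, is at most $\frac14\log_2(9m/8)$, and for every $m$ there are examples within 0.07 of this bound. There are also designs on which, with high probability, a response of pure normal noise has any prescribed proportion below 1 of its coefficients expanded by a factor of order $\sqrt{\log m}$, each at some number of factors. In the Euclidean norm of the coefficients, by contrast, the largest expansions obey a bound that is free of $m$.

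*Keywords*: Conjugate gradients; Entropy; Maximal inequality; Partial least squares; Shrinkage factors; Stieltjes string

## 1. Introduction

Partial least squares (PLS) regression is commonly grouped with ridge regression and principal components regression as a way of shrinking the ordinary least squares (OLS) estimator. Its coefficient vector is indeed never longer than that of OLS (de Jong, 1995; Goutis, 1996). Frank and Friedman (1993) noticed, however, that in some principal directions it multiplies the OLS coefficient by more than 1.

Butler and Denham (2000) proved that this always happens before the OLS fit is reached. With $k$ factors the ordered eigenvalues fall into $k+1$ groups, on which the shrinkage factors lie alternately below and above 1. They advised users to check that no coefficient is substantially expanded. Lingjærde and Christophersen (2000) obtained related results from Ritz values, and Krämer (2007) gave a review. Blazère *et al.* (2014) expressed the shrinkage factors as explicit averages. Foschi (2025) described the set of possible shrinkage vectors for given eigenvalues and given $k$, and showed that every sign pattern allowed by Butler and Denham occurs.

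These results describe the size of the expansions one value of $k$ at a time. For a fixed $k$, large expansions can affect only a small share of the regression sum of squares, because the PLS fit is a projection. But Table 1 of Butler and Denham (2000) shows the expansions moving from one coefficient to another as $k$ increases. Can their theorem be strengthened, on suitable data, to say that nearly every coefficient is at some stage greatly expanded? If so, by how much?

The best design-free bound that we know of comes from the Rademacher–Menshov inequality (see Kashin and Saakyan (1989)). It limits the weighted mean square of the largest expansions to order $(\log m)^2$, where $m$ is the rank of the design. For general orthogonal series that order cannot be reduced.

In this paper we show that for PLS the worst case is $\frac14\log_2m$, to within 0.05 for every $m$. The upper bound holds in a stronger form, in which $\log_2m$ is replaced by the entropy of the sums of squares explained by successive factors. We also extend the theorem of de Jong and Goutis, at the cost of a constant, to allow a different number of factors for each coefficient. Two artificial examples give the lower bounds, and we compare them with a real data set.

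## 2. Shrinkage along the sequence of fits

Consider the model $Y=X\beta+\epsilon$, with $X$ and $Y$ centred. Let $\lambda_1>\dots>\lambda_m$ be the positive eigenvalues of $X'X$, let $u_j$ be the corresponding unit eigenvectors and let $z_j=u_j'X'Y$ be the canonical covariances. Like Butler and Denham (2000), we assume throughout that the $\lambda_j$ are distinct and that all $z_j\ne0$. The $k$-factor PLS estimator is

$$\hat\beta_k=\sum_{j=1}^m f_k(\lambda_j)\hat\alpha_ju_j,\qquad \hat\alpha_j=z_j/\lambda_j,$$

where the $f_k(\lambda_j)$ are the shrinkage factors.

The $j$th coefficient contributes the *weight* $w_j=z_j^2/\lambda_j$ to the regression sum of squares $W=\sum w_j$. For functions on the eigenvalues put

$$\langle g,h\rangle=\sum_{j=1}^m w_j\,g(\lambda_j)h(\lambda_j).$$

Then $f_k$ is the orthogonal projection of the constant 1 on $P_k=\operatorname{span}\{\lambda,\dots,\lambda^k\}$ (Helland, 1988; Butler and Denham, 2000). In particular $f_0=0$, and $f_m=1$ on the eigenvalues. Multiplying all weights by a constant does not change $f_k$.

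Write

$$g_k=1-f_k,\qquad s_k=\|g_k\|^2,\qquad \phi_k=f_k-f_{k-1},\qquad d_k=\|\phi_k\|^2=s_{k-1}-s_k.$$

The $\phi_k$ are orthogonal. We call $d_k$ the $k$th *step*; it is the sum of squares explained by the $k$th factor. The projection property gives the familiar relations (see Blazère *et al.* (2014))

$$\langle g_i,g_k\rangle=s_{\max(i,k)},\qquad \langle\lambda g_i,g_k\rangle=0\quad(i\neq k).\tag{1}$$

For $k<m$ the polynomial $g_k$ cannot vanish at all $m$ eigenvalues. Hence $g_0,\dots,g_{m-1}$ is a basis for the functions on the eigenvalues, and every step is positive. The entropy of the steps is

$$H=-\sum_{k=1}^m\frac{d_k}{W}\log_2\frac{d_k}{W}\ \le\ \log_2m.$$

The *largest expansion* of the $j$th coefficient is

$$e_j=\max_{1\le k\le m}f_k(\lambda_j)-1\ \ge\ 0.$$

Our upper bounds hold for a larger quantity, which counts every oscillation. Divide the non-zero terms of $g_0(\lambda_j),\dots,g_m(\lambda_j)$ into maximal runs of consecutive terms with the same sign. The first run is the initial period in which the coefficient is shrunk. Let $D_j^2$ be the sum, over all later runs, of the largest value of $g_k(\lambda_j)^2$ in the run. Clearly $e_j\le D_j$.

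## 3. Bounds on the expansions

In the lemmas and proofs of this section we take $W=1$, so that $1=s_0>\dots>s_m=0$. Logarithms without a subscript are natural.

We follow each coefficient as a function of the unexplained sum of squares. Call $s_0,\dots,s_{m-1}$ the *knots*. Let $R_j$ be the continuous function on $[0,\infty)$ that has $R_j(s_k)=g_k(\lambda_j)$ for $0\le k\le m$, is linear between these points and equals 1 on $[1,\infty)$. Linear interpolation between successive fits was used by Hucker and Reiß (2024). On the present scale it gives the vibration modes of a string loaded with point masses, in the classical manner of Stieltjes and Krein (Gantmacher and Krein, 2002).

*Lemma 1.* With $\rho_k=1/\langle\lambda g_k,g_k\rangle$,

$$R_j'(s_k+)-R_j'(s_k-)=-\lambda_j\rho_kR_j(s_k),\qquad 0\le k<m.\tag{2}$$

*Proof.* The slope of $R_j$ just to the right of $s_k$ is $h_k(\lambda_j)$, where $h_0=0$ and $h_k=\phi_k/d_k$ for $k\ge1$. By equations (1), $\langle h_k,g_i\rangle$ is 1 for $i<k$ and 0 otherwise. Thus $h_k-h_{k+1}$ and $-\lambda\rho_kg_k$ have the same inner product with each member of the basis $g_0,\dots,g_{m-1}$. □

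It follows that $R_j$ is concave where it is positive and convex where it is negative. It cannot vanish on an interval, since equation (2) would then make it vanish everywhere. Its finitely many zeros, of which 0 is one, cut it into *arcs*. Each arc is regarded as a function that is 0 outside its own interval.

If $\tau_j$ is the largest zero, the final arc is concave on $[\tau_j,\infty)$ and rises from 0 to 1. It corresponds to the first run, in which therefore $0\le f_k(\lambda_j)<1$. The other arcs, which we call closed, correspond to the later runs. So $D_j^2$ is the sum of the squared heights of the closed arcs, and

$$\max_k|f_k(\lambda_j)|\le1+D_j.\tag{3}$$

Now replace $\lambda_j$ in equation (2) by a variable $\lambda$, and consider continuous solutions that are linear between knots. Let $U(x,\lambda)$ be the solution equal to 1 for $x\ge1$. Let $V(x,\lambda)$ be the solution equal to $x$ near 0. Both are polynomials in $\lambda$. The degree of $U(x,\cdot)$ is at most the number of knots above $x$, and that of $V(x,\cdot)$ is at most the number below $x$.

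We use the discrete Sturm oscillation theorem (Atkinson (1964), chapter 4) in the following form. For $x>0$ and $x'\ge0$ the roots of $V(x,\cdot)$ and of $U(x',\cdot)$ are positive and simple, and for every $\lambda>0$

(a) the number of zeros of $V(\cdot,\lambda)$ in $(0,x)$ equals the number of roots of $V(x,\cdot)$ in $(0,\lambda)$;

(b) the number of zeros of $U(\cdot,\lambda)$ in $(x',\infty)$ equals the number of roots of $U(x',\cdot)$ in $(0,\lambda)$.

The next lemma is the main step. Its case $x'>1$ is an inequality of Chebyshev–Markov–Stieltjes type, close to one used for conjugate gradients by Nemirovskii (1986) and Hucker and Reiß (2024). We need it with both end points free. The counting function in the proof is an instance of Krein's spectral shift function.

*Lemma 2.* Let $0<x<x'$, where neither point is a knot or a zero of any $R_j$. Let $J$ be the set of $j$ for which $R_j$ has no zero in $(x,x')$. Then

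$$\sum_{j\notin J}w_jR_j(x)R_j(x')\le0.\tag{4}$$

If $(x,x')$ contains a knot, then also

$$\sum_{j\in J}w_jR_j(x)R_j(x')\ge x.\tag{5}$$

*Proof.* If $(x,x')$ contains no knot, each $R_j$ is linear there and every term in inequality (4) is negative. Suppose therefore that it contains a knot.

We have $U(\cdot,\lambda_j)=R_j$, so $U(0,\lambda)=\prod_j(1-\lambda/\lambda_j)$. Also $V(\cdot,\lambda_j)$ is a non-zero multiple of $R_j$. Whenever $[x,x']$ contains a knot, $V(x,\lambda)U(x',\lambda)$ has degree less than $m$. Partial fractions then give

$$G(\lambda)=\frac{V(x,\lambda)U(x',\lambda)}{U(0,\lambda)}=\sum_{j=1}^m\frac{c_jR_j(x)R_j(x')}{1-\lambda/\lambda_j},\tag{6}$$

where the $c_j$ do not depend on $x$ or $x'$. The particular choice $x=s_k$, $x'=1$, $\lambda=0$ yields $\sum c_jg_k(\lambda_j)=s_k=\langle1,g_k\rangle$ for all $k<m$. Hence $c_j=w_j$. Since $G(0)=x$, inequalities (4) and (5) are equivalent, and we prove the second.

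Let $\omega$ run over the roots of the numerator of $G$, with multiplicity. None is an eigenvalue, because $R_j(x)R_j(x')\ne0$. For $t>0$ define

$$\xi(t)=\#\{j:\lambda_j<t\}-\#\{\omega:\omega<t\}.$$

Apply the oscillation theorem on $(0,\infty)$, on $(0,x)$ and on $(x',\infty)$. Subtraction shows that $\xi(\lambda_j)$ is the number of zeros of $R_j$ in $(x,x')$. In particular $\xi(\lambda_j)\ge0$, with equality exactly when $j\in J$. Since $\xi$ increases only on passing an eigenvalue, it is non-negative on $(0,\lambda_1]$. For $t>\lambda_1$ we have $\xi(t)\ge1$, as there are fewer than $m$ roots $\omega$.

For each integer $r\ge1$, the set $A_r=\{t:\xi(t)\ge r\}$ has finitely many components $(\mu,\nu]$, where $\nu=\infty$ is allowed. Put

$$G_r(\lambda)=\prod_{(\mu,\nu]}\frac{1-\lambda/\nu}{1-\lambda/\mu},$$

the product being over these components. Then $G=x\prod_rG_r$. For $\lambda$ outside the closure of $A_r$ we have $G_r(\lambda)>0$ and

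$$\log G_r(\lambda)=\int_{A_r}\frac{\lambda}{t(t-\lambda)}\,dt.\tag{7}$$

The poles of $G_1$ are the $\lambda_j$ with $j\in J$. They alternate with its zeros, with a pole first and a pole last. Consequently $G_1<0$ in the interior of $A_1$, and

$$G_1(\lambda)=\sum_{j\in J}\frac{\pi_j}{1-\lambda/\lambda_j},\qquad\pi_j>0,\qquad\sum_{j\in J}\pi_j=1.$$

If $j\in J$ then $\xi\le1$ near $\lambda_j$, so equation (7) applies at $\lambda_j$ for every $r\ge2$. As $A_r\subseteq A_1$,

$$\sum_{j\in J}\pi_j\log G_r(\lambda_j)=-\int_{A_r}\frac{G_1(t)}{t}\,dt\ge0,\qquad r\ge2.$$

Comparing residues in equation (6) and applying Jensen's inequality, we obtain

$$\sum_{j\in J}w_jR_j(x)R_j(x')=x\sum_{j\in J}\pi_j\prod_{r\ge2}G_r(\lambda_j)\ge x.\qquad\square$$

For continuous piecewise linear functions that are constant on $[1,\infty)$, define the logarithmic energy

$$\mathcal E(a,b)=-\int_0^1\!\!\int_0^1\log|x-y|\;a'(x)\,b'(y)\,dx\,dy,\qquad\mathcal E(b)=\mathcal E(b,b).$$

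*Lemma 3.* A closed arc $b$ of height $h$ has $\mathcal E(b)\ge4h^2\log2$.

*Proof.* We may suppose that $b\ge0$. For $0<u<h$ write $\{x:b(x)\ge u\}=[l(u),r(u)]$, and let $L(u)$ be the length of this interval. For $u<v$ put $\alpha=l(v)-l(u)$ and $\gamma=r(u)-r(v)$. Using the level as the variable of integration on the rising and falling parts of $b$ gives

$$\mathcal E(b)=2\iint_{0<u<v<h}\left[\log\left\{1+\frac{L(v)}{\alpha}\right\}+\log\left\{1+\frac{L(v)}{\gamma}\right\}\right]du\,dv.$$

The function $\log\{1+L(v)/\alpha\}$ is convex in $\alpha$, so the integrand is at least $2\log\{1+2L(v)/(\alpha+\gamma)\}$.

Because $b$ is concave on its interval, $L$ is concave, and so $L(v)\ge L(u)(h-v)/(h-u)$. Since $\alpha+\gamma=L(u)-L(v)$, this says that $L(v)/(\alpha+\gamma)\ge(h-v)/(v-u)$. Therefore

$$\mathcal E(b)\ge4\iint_{0<u<v<h}\log\frac{2h-u-v}{v-u}\,du\,dv=2h^2\int_0^1\log\frac{1+y}{1-y}\,dy=4h^2\log2.\qquad\square$$

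*Theorem 1.* Under the assumptions of Section 2,

$$\frac1W\sum_{j=1}^mw_je_j^2\ \le\ \frac1W\sum_{j=1}^mw_jD_j^2\ \le\ \frac14\left(H+\log_2\frac98\right)\ \le\ \frac14\log_2\frac{9m}{8}.$$

*Proof.* Only the middle inequality needs proof. We evaluate $\sum w_j\mathcal E(R_j)$ exactly and then bound it from below.

By the orthogonality of the $\phi_k$, the sum $\sum w_jR_j'(x)R_j'(y)$ equals $1/d_k$ when $x$ and $y$ both lie in $(s_k,s_{k-1})$. It is 0 when they lie in different such intervals. The integral of $-\log|x-y|$ over $[0,d]^2$ is $d^2(3/2-\log d)$. Hence

$$\sum_jw_j\mathcal E(R_j)=\tfrac32+H\log2.\tag{8}$$

If $a$ and $b$ are different arcs of $R_j$, with $a$ to the left of $b$, integration by parts in each variable gives

$$\mathcal E(a,b)=-\iint_{0<x<y<\infty}\frac{a(x)b(y)}{(y-x)^2}\,dx\,dy.$$

Let $I_j(x,y)$ be 1 if $R_j$ has a zero in $(x,y)$ and 0 otherwise. Summing over pairs of arcs,

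$$\mathcal E(R_j)=\sum_{\text{arcs }b\text{ of }R_j}\mathcal E(b)-2\iint_{0<x<y<\infty}\frac{I_j(x,y)R_j(x)R_j(y)}{(y-x)^2}\,dx\,dy.$$

The integral converges absolutely, since $I_j=1$ implies that $x<1$ and that $|R_j(x)R_j(y)|$ is at most a constant times $\min\{1,(y-x)^2\}$. Multiply by $w_j$ and sum. By inequality (4) the summed integrand is non-positive almost everywhere, so

$$\sum_jw_j\mathcal E(R_j)\ge\sum_jw_j\sum_{\text{arcs }b\text{ of }R_j}\mathcal E(b).\tag{9}$$

The derivative of each final arc is a probability density on $[0,1]$. Every such density has logarithmic energy at least $\log4$, because the unit interval has capacity $\frac14$ (Ransford (1995), section 5.2). Lemma 3 deals with the closed arcs. Expressions (8) and (9) now give

$$\tfrac32+H\log2\ \ge\ \log4+4\log2\sum_jw_jD_j^2.$$

The result follows because $\exp(3/2)/4<9/8$. □

Theorem 1 shows that widespread expansion is possible only if the explained sum of squares is spread over many factors. Markov's inequality turns it into a count when the weights are equal, as they are in the first example of Butler and Denham (2000).

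*Corollary 1.* If $z_j^2=\lambda_j$ for all $j$, the proportion of coefficients with $e_j\ge T>0$ is at most $\log_2(9m/8)/(4T^2)$.

The logarithm disappears when the weights $w_j$ are replaced by $\hat\alpha_j^2=w_j/\lambda_j$.

*Theorem 2.* Under the assumptions of Section 2, $\sum\hat\alpha_j^2D_j^2\le2^{-1/2}\sum\hat\alpha_j^2$.

*Proof.* Each closed arc is unimodal in absolute value, so $D_j^2=\int_0^{\tau_j}|R_jR_j'|\,dx$. By the Cauchy–Schwarz inequality, $(\sum\hat\alpha_j^2D_j^2)^2\le S_1S_2$, where

$$S_1=\int_0^1x\sum_j\frac{w_j}{\lambda_j}R_j'(x)^2\,dx,\qquad S_2=\int_0^1\frac1x\sum_{j:\,\tau_j>x}\frac{w_j}{\lambda_j}R_j(x)^2\,dx.$$

From equation (2), away from the knots,

$$R_j'(x)=\lambda_j\sum_{k:\,s_k>x}\rho_kg_k(\lambda_j).$$

Integration over $[0,1]$ gives $1/\lambda_j=\sum_k\rho_ks_kg_k(\lambda_j)$. Applying the second of equations (1) to these two expansions, we find that

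$$S_1=\tfrac12\sum_k\rho_ks_k^2=\tfrac12\sum_j\hat\alpha_j^2.$$

For $S_2$, put $W_j=\sum_{i>j}w_i$, and define $Q(x)=\lambda_i$ for $W_i<x\le W_i+w_i$. Suppose that $\tau_j>x$, where $x$ is not one of the finitely many points excluded in lemma 2. Apply that lemma with $x'=2$. Part (b) of the oscillation theorem shows that every $i\in J$ has $\lambda_i<\lambda_j$. Such $i$ also have $0<R_i(x)\le1$. Inequality (5) therefore gives $x\le W_j$, so that $\lambda_j>Q(x)$.

Finally, $\sum w_jR_j(x)^2$ equals $x$ at each $s_k$ and is convex between these points, so it is at most $x$. Thus

$$S_2\le\int_0^1\frac{dx}{Q(x)}=\sum_j\hat\alpha_j^2.\qquad\square$$

Combining theorem 2 with inequality (3) gives a maximal form of the result of de Jong (1995) and Goutis (1996).

*Corollary 2.* $\{\sum_j\max_k(u_j'\hat\beta_k)^2\}^{1/2}\le(1+2^{-1/4})\,|\hat\beta_{\rm OLS}|$.

## 4. Examples

The two artificial examples are built by adding eigenvalues so that a chosen step is cut in half. By a *configuration* we mean a finite set of distinct positive eigenvalues with positive weights. Every configuration of size $m$ arises from a centred data set with $m$ variables and $m+1$ observations.

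*Lemma 4.* Take a configuration with steps $d_1,\dots,d_N$, and fix $1\le i\le N$. It can be enlarged in either of the following ways, depending on a parameter $t\to\infty$. In both cases each original shrinkage factor is the limit of a new shrinkage factor at the same eigenvalue.

(a) Add two eigenvalues with prescribed weights $a,b>0$. The new steps tend to

$$a+b,\ d_1,\dots,d_{i-1},\ d_i/2,\ d_i/2,\ d_{i+1},\dots,d_N.\tag{10}$$

At the eigenvalue of weight $a$, the shrinkage factor for $i+1$ factors tends to

$$1+\left\{\frac{b\,d_i}{4a(a+b)}\right\}^{1/2}.\tag{11}$$

(b) Add one eigenvalue, whose weight $a(t)$ tends to 0. The new steps tend to the list (10) without its first entry. If $F(t)$ is the shrinkage factor for $i$ factors at the new eigenvalue, then $a(t)\{F(t)-1\}^2\to d_i/4$. If $i$ is odd then $F(t)>1$ for large $t$.

*Proof.* Let $\phi_k$ refer to the original configuration. It is non-zero and orthogonal to $P_{k-1}$, so as a polynomial it has degree exactly $k$.

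For part (a), put weight $b$ at $t$ and weight $a$ at $\tilde t=t+ct^{1-i}$, where $c\ne0$ is to be chosen. Let $q=1-\lambda/t$ and $\tilde q=1-\lambda/\tilde t$. The polynomials

$$\lambda/t,\quad q\phi_1,\dots,q\phi_i,\quad q\tilde q\phi_i,\dots,q\tilde q\phi_N$$

vanish at 0 and have degrees $1,\dots,N+2$. The first $k$ of them therefore span $P_k$.

Regard them as vectors of values at the $N+2$ eigenvalues. Since $q(t)=0$ and $q(\tilde t)=-ct^{-i}$, they converge to

$$\chi,\quad\phi_1,\dots,\phi_{i-1},\quad\phi_i+\kappa\chi_a,\quad\phi_i,\dots,\phi_N.$$

Here $\chi$ is the indicator of the new pair, $\chi_a$ is the indicator of its member of weight $a$, and each $\phi_k$ is now extended by 0 on the pair. The constant $\kappa$ is $-c$ times the leading coefficient of $\phi_i$. The limits are linearly independent, so the projections on the successive spans converge.

Put $\psi=\kappa\{\chi_a-a\chi/(a+b)\}$. Choose $c$ so that $\kappa>0$ and $\|\psi\|^2=\kappa^2ab/(a+b)=d_i$. The terms of

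$$1=\chi+\phi_1+\dots+\phi_{i-1}+\tfrac12(\phi_i+\psi)+\tfrac12(\phi_i-\psi)+\phi_{i+1}+\dots+\phi_N\tag{12}$$

are then orthogonal, and they generate the same successive spans as the limiting vectors. The partial sums of equation (12) are thus the limiting shrinkage vectors. All the assertions about case (a) can be read from them.

For part (b), put weight $a(t)=d_i/\phi_i(t)^2$ at $t$, and use the polynomials $\phi_1,\dots,\phi_i,q\phi_i,\dots,q\phi_N$. Multiply the new co-ordinate of every vector by $a(t)^{1/2}$, so that the inner product does not depend on $t$. The new co-ordinate of the constant 1 then tends to 0. The polynomials tend to

$$\phi_1,\dots,\phi_{i-1},\quad\phi_i+\psi,\quad\phi_i,\dots,\phi_N,$$

where $\psi$ is supported on the new co-ordinate and $\|\psi\|^2=d_i$. We obtain equation (12) without $\chi$, and the stated limits follow. For odd $i$, the coefficient of the largest eigenvalue is expanded, by corollary 2 of Butler and Denham (2000). □

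The new eigenvalue in part (b) acts as a penalty on the leading coefficient. That such a penalty interpolates between successive fits was observed by Hucker and Reiß (2024), remark 4.2.

We shall apply lemma 4 finitely many times in succession, fixing a large $t$ before going on to the next application. The limits in the lemma are continuous in the steps. Hence the final steps can be made arbitrarily close to the nominal values obtained by treating every limit as exact, and all the nominal expansions are attained with arbitrarily small error.

We shall also *separate* eigenvalues, replacing each by several nearby eigenvalues with the same total weight. If there were $N$ eigenvalues beforehand, the Gram matrix of $\lambda,\dots,\lambda^k$ is non-singular for $k\le N$. A sufficiently small separation therefore changes $f_1,\dots,f_N$ arbitrarily little.

The first example shows that theorem 1 is almost exact.

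*Theorem 3.* Let $K_m$ be the supremum of $W^{-1}\sum w_je_j^2$ over all data of rank $m$ that satisfy the assumptions of Section 2. For every $m$,

$$\tfrac14\log_2m-0.022\ \le\ K_m\ \le\ \tfrac14\log_2m+0.043.$$

If the data are required to have $z_j^2=\lambda_j$ for all $j$, the supremum is $\frac14\log_2m+O(\log\log m)$ as $m\to\infty$.

*Proof.* The upper bounds follow from theorem 1.

For the first lower bound, write $m=2^L+r$ with $0\le r<2^L$, and start from one eigenvalue of weight 1. In each of $L$ rounds use lemma 4(b) to halve all the steps present at the start of the round, from first to last. When its turn comes, each step is in an odd position, since those before it have already been halved. Halving a step $d$ therefore contributes $d/4$ to $\sum w_je_j^2$ in the limit, and each round contributes $\frac14$. Finish by halving the first $r$ steps once more. The total weight is arbitrarily close to 1, so

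$$K_m\ge\tfrac14(L+r2^{-L}).$$

The bound follows because $\log_2(1+y)-y<0.087$ on $[0,1]$.

For equal weights, let $m$ be large and put

$$L=\lfloor\log_2m-2\log_2\log_2m\rfloor,\qquad B=m-(L+1)(2^L-1).$$

Then $B/m=1-O(1/\log m)$. Start from one eigenvalue of weight $B$. Halve its step, then both halves, and so on for $L$ rounds, each time by lemma 4(a) with $a=1$ and $b=L$. The additional steps $a+b$ are left alone.

The weights are now integers with sum $m$. By expression (11), each round contributes $BL/\{4(L+1)\}$ to $\sum w_je_j^2$ in the limit. Separate the eigenvalues into $m$ eigenvalues of weight 1. The supremum is then seen to be at least

$$\frac{BL^2}{4m(L+1)}=\frac L4-O(1).\qquad\square$$

In the first construction the functions $w_j^{1/2}|R_j|$ for the added eigenvalues approach the dyadic tents of the Faber–Schauder system, familiar from the Lévy–Ciesielski construction of Brownian motion. Symmetric tents give equality in lemma 3, which explains why the two constants agree.

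The second example spreads the expansions over nearly all the coefficients. It also shows that the response need not be chosen with care.

*Theorem 4.* Fix $0<\delta<1$. There are designs of rank $m$, with distinct eigenvalues, for which the statement

$$\max_kf_k(\lambda_j)>\frac{\delta}{14}\sqrt{\log_2m}\quad\text{for at least }(1-\delta)m\text{ values of }j\tag{13}$$

(a) is true for all large $m$ if $z_j^2=\lambda_j$ for all $j$, and

(b) has probability tending to 1 as $m\to\infty$ if $\beta=0$ and the errors are independent $N(0,\sigma^2)$.

*Proof.* Let $c=\lceil3/\delta\rceil$, so that $4\le c\le4/\delta$. For a positive integer $L$ put $B=c(L2^L)^c$ and $M=(c+1)B$. Given a large $m$, take the largest $L$ for which $M\le m^{1/3}$. Then $L\sim(\log_2m)/(3c)$.

We first construct a configuration of total weight $M$. Start from one eigenvalue of weight $B$, and call its step active. Carry out $c$ stages, each consisting of $L$ rounds. In a round, halve every active step by lemma 4(a), using for a step of nominal size $d$ the weights

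$$a=\frac{(c-1)d}{cL},\qquad b=\frac{d}{cL}.$$

The two halves stay active until the end of the stage. The additional steps $a+b=d/L$ are set aside, and they alone are active at the start of the next stage.

The active steps always have nominal total $B$. Each round therefore adds weight $B/L$, and each stage adds weight $B$. At the start of stage $r$ the nominal active steps are multiples of $c(L2^L)^{c-r+1}$, by induction. So all the weights $v_1,\dots,v_N$ in the final configuration are positive integers, with sum $M$.

Call an eigenvalue *marked* if it was given a weight $a$. The marked eigenvalues carry a proportion $(c-1)/(c+1)>1-\delta$ of the weight. By expression (11) each has nominal expansion $\frac12\{L/(c-1)\}^{1/2}$. We may therefore fix the configuration so that, at every marked eigenvalue,

$$\max_{k\le N}f_k>1+\tfrac12(L/c)^{1/2}.\tag{14}$$

Next we show that inequality (14) is stable under changes of weight. Let $\gamma=1/(2\sqrt M)$, and suppose that $|\tilde v_i/v_i-1|\le\gamma$ for all $i$. Let $\tilde f_k$ be the shrinkage function for the weights $\tilde v$, and put $h=\tilde f_k-f_k\in P_k$. The two projection properties give

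$$(1-\gamma)\|h\|_v^2\le\|h\|_{\tilde v}^2=\langle1-f_k,h\rangle_{\tilde v}-\langle1-f_k,h\rangle_v\le\gamma\sqrt M\,\|h\|_v.$$

Thus $\|h\|_v\le1$. As every $v_i\ge1$, no shrinkage factor changes by more than 1.

Now give the $i$th eigenvalue multiplicity $m_i$, where $\sum m_i=m$ and $|m_i-mv_i/M|<1$. Note that $mv_i/M\ge M^2$. After a common rescaling, the total weight at this eigenvalue is $\tilde v_i=Mm_i/m$ in case (a). The condition on $\tilde v$ then holds for large $m$.

In case (b) the $m$ individual weights are independent $\sigma^2\chi^2_1$ variables, whatever the eigenvalues. We may therefore take $\tilde v_i$ to be $M/m$ times a $\chi^2_{m_i}$ variable. We use the standard bound

$$\Pr(|\chi^2_\nu/\nu-1|\ge y)\le2\exp(-\nu y^2/8),\qquad0<y<1$$

(Wainwright (2019), chapter 2), with $y=\gamma/2$. For large $m$ it shows that the condition on $\tilde v$ fails with probability at most $2M\exp\{-(M^2-1)/(128M)\}$, which tends to 0.

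When the condition holds, every copy of a marked eigenvalue has a shrinkage factor greater than

$$\tfrac12(L/c)^{1/2}\sim\frac{\sqrt{\log_2m}}{2\sqrt3\,c}.$$

We have $2\sqrt3\,c\le8\sqrt3/\delta<14/\delta$. Since $N\le M=o(m)$, the number of these copies exceeds $(1-\delta)m$ for large $m$.

It remains to separate the tied eigenvalues, keeping the individual weights fixed. The strict inequalities persist under a small enough separation. In case (b) the shrinkage factors for $k\le N$ converge almost surely as the separation tends to 0. A non-random separation can thus be chosen that reduces the probability by at most $1/m$. □

Part (b) also holds when $\beta$ is drawn from $N\{0,g\sigma^2(X'X)^{-1}\}$ independently of the errors, for any $g>0$, since the weights are then only rescaled in distribution. The order $\sqrt{\log m}$ in statement (13) cannot be increased. In case (a) this is corollary 1. In case (b) it follows from theorem 1, because with probability tending to 1 the smallest $(1-\delta)m$ weights carry a share of $W$ that is bounded away from 0.

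For comparison we take the detergent data analysed by Butler and Denham (2000), for which $m=11$. From their rounded figures, the first four factors explain proportions of about 0.628, 0.325, 0.039 and 0.008 of $W$, so that $H\approx1.19$. The entropy bound in theorem 1 is about 0.34, whereas the bound based on $m$ alone is 0.91. The value of $W^{-1}\sum w_jD_j^2$ is about 0.05, almost all of it from the first two coefficients.

## 5. Discussion

Butler and Denham (2000) showed that PLS must expand some coefficients. Theorem 4 shows that, as the number of factors varies, it can expand nearly all of them by an arbitrarily large factor. Theorems 1 and 3 give the rate at which this becomes possible: a weighted root-mean-square expansion of $T$ requires a rank of order $2^{4T^2}$, and a rank of that order is enough.

The examples are extreme. Their eigenvalues are obtained by repeated limiting operations, and we have not controlled their condition numbers. Different coefficients reach their largest expansions at different values of $k$, which need not include the value selected by cross-validation. The results concern the shrinkage factors themselves and do not assert that the mean-squared error is large.

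For practical purposes the entropy form of theorem 1 may be the most useful. It limits the expansions in every fit at once, and it needs only the sums of squares explained by successive factors. We do not know whether the term $\log_2(9/8)$ can be removed. If it can, then $K_m=\frac14\log_2m$ exactly whenever $m$ is a power of 2.
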